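# Identifiability Conditions for Inverse Optimal Control of LTI Systems without Offline Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the recovery of the weights of a finite-horizon linear quadratic (LQ) problem from noise-free input-output data. The plant has $m$ inputs, $p$ outputs and known order $n$, and is otherwise unknown. The identifiability theorem of Qu, He and Duan uses one optimal trajectory, a persistently exciting offline trajectory and a rank hypothesis. We determine when the last two can be dropped. Let $m,p<n$ and let the horizon be at least $2n+\lceil n/\min(m,p)\rceil$. For a generic plant and initial state, one optimal trajectory alone determines the weights up to scale if and only if $p(p+1)/2\le(m+1)n$ and $m(m+1)/2\le pn$. It then determines the plant as well. If the first inequality fails, offline data cannot help. If the second fails, further optimal trajectories cannot help. We also give a necessary and sufficient linear test, valid for every minimal plant, when $p$ optimal trajectories of length at least $2n+1$ with independent final outputs are available.

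## 1 Introduction

Inverse optimal control (IOC) asks which objective makes an observed behavior optimal. For LQ control the question goes back to Kalman [2]. A basic issue is identifiability: whether the data determine the weights up to a common positive factor.

Most answers assume known dynamics. Finite-horizon problems are treated in [3, 4, 5], where [4] views the optimality conditions as a mixed causal and anticausal system. Average-cost problems are treated in [6]. For receding-horizon data, [7] gives necessary dimension conditions and describes the consistent objectives.

Qu, He and Duan [1] replace the model by data through the Fundamental Lemma [8]. Their Theorem 1 states that the weights are identifiable if a data matrix $\tilde\Phi$ has a one-dimensional null space. For an optimal trajectory of length $N$, their excitation condition calls for a separate experiment with at least $(m+1)N+n-1$ samples. An observer who can only watch the expert has no such experiment.

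The closest results on unknown dynamics use the information carried by a finite horizon. Geadah et al. [9] use terminal conditions to recover the state matrix together with the state weight when the input matrix and input weight are fixed. Yu and Ni [10] prove joint identifiability in continuous time. They use measured states and inputs along trajectories whose initial states span $\mathbb R^n$, and they assume that certain conditioning indices are positive. They also report related conditions of Cheng et al. for discrete-time tracking. We know of no earlier result that decides identifiability from a single input-output trajectory with unmeasured state.

The difficulty is that an optimal trajectory is generated by an autonomous system of order $2n$. Its Hankel matrices have rank at most $2n$ however long it is, so it cannot in general stand in for the offline experiment. We use instead that it is a trajectory of both the plant and its adjoint. With $d_k=k(k+1)/2$, noise-free data and known order, the contributions are these.

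- **One trajectory (Theorem 2, the main result).** Let $m,p<n$ and $N\ge2n+\lceil n/\min(m,p)\rceil$. One optimal trajectory generically identifies the weights and the plant exactly when $d_p\le(m+1)n$ and $d_m\le pn$. Uniqueness is global, among all plants of order at most $n$.
- **A linear test (Theorem 1).** Given $p$ optimal trajectories with independent final outputs and $N\ge2n+1$, we describe all consistent weights by a matrix $\Xi$. Neither genericity nor offline data is needed.
- **Exact nullities (Corollary 1).** For $m,p\le n$ and sufficiently long trajectories, we compute the generic nullities of $\tilde\Phi$ and $\Xi$. This decides when the hypothesis of [1, Theorem 1] generically holds.

Section 2 formulates the problem. Section 3 gives the linear test and Section 4 treats one trajectory. Sections 5 and 6 contain examples and conclusions. The longer proofs are in the appendices.

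**Table 1.** Generic identifiability of the weights, for the horizons in the cited statements.

| Data | Range | Identifiable if and only if | Result |
|---|---|---|---|
| One optimal trajectory and exciting offline data, as in [1] | $m,p\le n$ | $d_p\le(m+1)n$ | Corollary 1(a) |
| $p$ optimal trajectories only | $m,p\le n$ | $d_m\le pn$ | Corollary 1(b) |
| One optimal trajectory only | $m,p<n$ | both inequalities hold | Theorem 2 |

**Notations.** $\mathbb S^k$ is the space of real symmetric $k\times k$ matrices. $\mathbb N(\cdot)$ is the null space, $\dagger$ the pseudoinverse and $\otimes$ the Kronecker product. The $e_j$ are unit vectors, $\mathbf 1$ is the all-ones vector, and $\delta_+=\max(\delta,0)$. Throughout, $m,p\ge1$ and $\nu=\lceil n/\min(m,p)\rceil$.

## 2 Preliminaries and Problem Formulation

### 2.1 Problem Description

A *model* $\theta=(A,B,C,D,Q,R)$ consists of positive definite weights $Q\in\mathbb S^p$, $R\in\mathbb S^m$ and a plant
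$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,\qquad x_k\in\mathbb R^n.\tag{1}$$
A *demonstration* is the trajectory $w^o=\{u_k,y_k\}_{k=0}^{N-1}$ that minimizes $\sum_{k=0}^{N-1}(y_k^TQy_k+u_k^TRu_k)$ from some initial state $\bar x$. By strict convexity, a trajectory is a demonstration exactly when there is a costate with $\lambda_N=0$ and
$$\lambda_k=A^T\lambda_{k+1}+C^TQy_k,\qquad -Ru_k=B^T\lambda_{k+1}+D^TQy_k.\tag{2}$$

**Assumption 1.** The true plant is minimal and its order $n$ is known. Its matrices and states are unknown. The recorded inputs and outputs are exact.

**Definition 1.** A model is *consistent* with the data if every recorded trajectory is a trajectory of its plant and every recorded demonstration is optimal for it. The weights are *identifiable* if every consistent model has weights $\alpha(Q,R)$ with $\alpha>0$. Two models are *equivalent* if they differ by such a scaling and a change of state coordinates.

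Consistent models need not be minimal, so plants of lower order are included. The definition follows the informativity viewpoint of [11].

**Problem 1.** Decide whether the weights are identifiable from demonstrations alone.

Two variants of (1) and (2) will be used. For a pair $(Q',R')\in\mathbb S^p\times\mathbb S^m$, they are
$$\lambda'_k=A^T\lambda'_{k+1}+C^TQ'y_k,\qquad -R'u_k=B^T\lambda'_{k+1}+D^TQ'y_k,\tag{3}$$
$$x'_{k+1}=Ax'_k+BR^{-1}R'u_k,\qquad Q'y_k=QCx'_k+QDR^{-1}R'u_k.\tag{4}$$

In [1], the offline Hankel matrix of depth $N$ has rank $mN+n$. The first $T_{\rm ini}$ samples of $w^o$ fix the state, where $T_{\rm ini}$ is at least the lag. The matrix $\tilde\Phi$ expresses that the gradient of the remaining cost vanishes at the observed input. Thus $\mathbb N(\tilde\Phi)$ is the set of pairs $(Q',R')$ for which (3) has a solution on $T_{\rm ini}\le k<N$ with $\lambda'_N=0$.

### 2.2 Preliminary: Genericity

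A property is *generic* if it holds outside a semialgebraic set of positive codimension, and hence almost everywhere. We use three standard facts [14].

- Sets defined by first-order formulas over $\mathbb R$ are semialgebraic.
- A semialgebraic set is a finite union of connected smooth manifolds.
- If every nonempty fiber of a semialgebraic map has dimension at most $d$, then the dimension of the domain is at most $d$ plus that of the image. The same holds with "at least" in both places.

We also use *semicontinuity*: the nullity of a matrix does not increase under small perturbations. If the entries are rational in some parameters, the generic nullity is at most the nullity at any one parameter value.

### 2.3 Preliminary: Stationary Trajectories and Duality

The *dual model* is
$$\theta^*=(A^T,\;C^TQ,\;R^{-1}B^T,\;R^{-1}D^TQ,\;R,\;Q).$$
After time reversal, (2) and (1) are the plant and costate equations of $\theta^*$, with input $y$, output $-u$, state $\lambda$ and costate $-x$. Likewise (4) is (3) for $\theta^*$, with costate $-x'$. Since $\theta^{**}=\theta$, the dual of a generic property is generic.

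Let $\mathcal S$ be the space of sequences $w=(u_k,y_k)_{k\in\mathbb Z}$ that satisfy (1) and (2) for some $x,\lambda$, with no boundary condition. The shift $(\sigma w)_k=w_{k+1}$ acts on $\mathcal S$. An element is *cyclic* if its shifts span $\mathcal S$.

For a minimal plant, $x(w)=x_0$ and $\lambda(w)=\lambda_0$ are linear maps on $\mathcal S$. Call a bilinear form $K$ on $\mathcal S$ a *potential* of the symmetric pair $(Q',R')$ if
$$K(w,\tilde w)-K(\sigma w,\sigma\tilde w)=y_0^TQ'\tilde y_0+u_0^TR'\tilde u_0.\tag{5}$$
Substituting (1) and (2) shows that
$$L(w,\tilde w)=x_0^T\tilde\lambda_0$$
is a potential of $(Q,R)$. This is the classical pairing of a system with its adjoint; see [12] for its use in realization from data. The right side of (5) is symmetric, so the skew part of any potential is shift-invariant. In particular, $\Omega(w,\tilde w)=x_0^T\tilde\lambda_0-\lambda_0^T\tilde x_0$ is shift-invariant.

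**Lemma 1.** Let $m,p\le n$. A generic model and its dual both have the following properties.

(a) The controllability and observability indices are at most $\nu$, and $\operatorname{rank}B=m$. Each of $(x_0,\lambda_0)$ and $(x_0,\lambda_1)$ is a coordinate system on $\mathcal S$. The map $(x_0,u_0):\mathcal S\to\mathbb R^{n+m}$ is onto.

(b) $\ker x$ contains a cyclic element.

(c) Every shift-invariant skew form that vanishes on $\ker x\times\ker x$ is a multiple of $\Omega$.

*Proof.* The proof is in Appendix A. ∎

We call such a model *regular*. By duality, (b) and (c) then also hold for $\ker\lambda$.

**Lemma 2.** For a regular model, each demonstration extends uniquely to some $\hat w\in\mathcal S$ with the same state and costate. The map $\bar x\mapsto\sigma^N\hat w$ is an isomorphism onto $\ker\lambda$. Hence $\bar x\mapsto x_N$ is invertible, and $\hat w$ is cyclic for generic $\bar x$. If $\hat w$ is cyclic, the following hold.

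(a) Let $N\ge2n+\nu$. Any regular model with the same demonstration and a cyclic extension has the same $\mathcal S$ and the same $\hat w$.

(b) If (3) is solvable along $2n+\nu$ consecutive samples of $\hat w$, it is solvable along every $w\in\mathcal S$, with $\lambda'_k=\lambda'(\sigma^kw)$ for a linear map $\lambda'$. The same holds for (4).

*Proof.* The extension exists by Lemma 1(a). The map $\bar x\mapsto\sigma^N\hat w$ is linear and injective, and $\dim\ker\lambda=n$. Cyclicity is then generic by the dual of Lemma 1(b).

If $\hat w$ is cyclic, any $2n$ consecutive shifts of it span $\mathcal S$. So the windows of length $\nu+1$ within $2n+\nu$ consecutive samples span all windows of that length in $\mathcal S$. By the bound on the indices, $\nu$ consecutive samples determine the corresponding values of $x$, $\lambda$, $x'$ and $\lambda'$. Solutions on overlapping windows therefore fit together uniquely. This gives (a) and (b). ∎

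## 3 Direct IOC from Demonstrations

This section describes the two linear sources of ambiguity and then gives the test.

### 3.1 Weights That Leave No Trace

Adding a total difference to a stage cost changes only the boundary terms. This device is classical [13], and it appears as a source of nonuniqueness in [6, 10]. Call $(\kappa,\rho,Y)\in\mathbb S^p\times\mathbb S^m\times\mathbb S^n$ a *null triple* if
$$y^T\kappa y+u^T\rho u=x^TYx-(Ax+Bu)^TY(Ax+Bu)\tag{6}$$
for all $x,u$, where $y=Cx+Du$. Equivalently,
$$Y-A^TYA=C^T\kappa C,\qquad A^TYB+C^T\kappa D=0,\qquad \rho=-B^TYB-D^T\kappa D.\tag{7}$$
Null triples of $\theta^*$ are written $(\rho,\kappa,Y)$. In both cases we consider the weights
$$(Q',R')=\alpha(Q,R)+(\kappa,\rho),\qquad\alpha\in\mathbb R.\tag{8}$$

**Lemma 3.** (a) Let the plant be minimal, and consider a solution of (1) and (2). For a null triple of $\theta$, the sequence $\lambda'=\alpha\lambda+Yx$ solves (3) with the weights (8). For a null triple of $\theta^*$, the sequence $x'=\alpha x-Y\lambda$ solves (4). In each case $(Q',R')$ determines $\alpha$ and the triple.

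(b) Let $\theta$ be regular and let $K$ be a potential of $(Q',R')$.

- If $K(\ker x,\cdot)=0$, then (8) holds for a null triple of $\theta$, and $K=\alpha L+x_0^TY\tilde x_0$.
- If $K(\cdot,\ker\lambda)=0$, then (8) holds for a null triple of $\theta^*$, and $K=\alpha L-\lambda_0^TY\tilde\lambda_0$.

*Proof.* By duality it suffices to treat null triples of $\theta$.

(a) Equation (3) follows by substituting (7). Let $G$ be the transfer function. Putting $x=(zI-A)^{-1}Bu$ with $|z|=1$ in the Hermitian extension of (6) gives $\rho+G(z)^*\kappa G(z)=0$. Since $Q,R\succ0$, the equality $(Q',R')=0$ forces $\alpha=0$, and hence $\kappa=0$ and $\rho=0$. Then $x^TYx$ is constant along trajectories, so $Y=0$ by controllability.

(b) The form $K(w,\tilde w)-K(\tilde w,w)$ is invariant and vanishes on $\ker x\times\ker x$. By Lemma 1(c) it equals $\alpha\Omega$. Thus $K-\alpha L$ is symmetric and annihilates $\ker x$, so it equals $x_0^TY\tilde x_0$ with $Y\in\mathbb S^n$. Since $(x_0,u_0)$ is onto, (5) gives (6). ∎

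**Lemma 4 (Number of Null Triples).** Let $r\in\{0,1\}$ and $\delta=d_p-(m+r)n$. Consider the space of null triples, subject when $r=1$ to the extra condition $Y\xi=0$ for a given $\xi\in\mathbb R^n$. Its dimension is always at least $\delta_+$. If $p\le n$, it equals $\delta_+$ for generic $(A,B,C,D,\xi)$.

*Proof.* The proof is in Appendix B. ∎

### 3.2 A Linear Identifiability Test

Put $H_0=QDR^{-1}$ and $H_i=QCA^{i-1}BR^{-1}$ for $i\ge1$. Eliminating the costate from (2) shows that optimality is equivalent to
$$u_k+\sum_{i=0}^{N-1-k}H_i^Ty_{k+i}=0,\qquad0\le k<N.\tag{9}$$
Read backward, a demonstration is therefore an experiment on the dual plant started from rest.

Take $p$ demonstrations of length $N\ge2n+1$. Collect their samples at time $k$ as the columns of $\mathbf u_k\in\mathbb R^{m\times p}$ and $\mathbf y_k\in\mathbb R^{p\times p}$. If $\mathbf y_{N-1}$ is invertible, (9) gives
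$$H_j^T=-\Big(\mathbf u_{N-1-j}+\sum_{i<j}H_i^T\mathbf y_{N-1-j+i}\Big)\mathbf y_{N-1}^{-1},\qquad j=0,\dots,2n.\tag{10}$$
Among systems of order at most $n$, the Markov parameters $H_1,\dots,H_{2n}$ determine all later ones [15].

For each recorded trajectory $(u,y)$, optimal or not, let $T$ be its length. Let $\mathcal O_T=[H_{i+j+1}]_{0\le i<T,\,0\le j<n}$, and let $\mathcal T_T$ be the block lower triangular Toeplitz matrix of $H_0,\dots,H_{T-1}$. Impose
$$(I-\mathcal O_T\mathcal O_T^\dagger)\big[(I_T\otimes Q')y-\mathcal T_T(I_T\otimes R')u\big]=0.\tag{11}$$
These equations are linear in $(Q',R')$. Let $\Xi$ be their joint coefficient matrix.

**Theorem 1 (Linear Test).** Under Assumption 1, suppose the data contain $p$ demonstrations of length $N\ge2n+1$ with linearly independent final outputs. They may contain any other trajectories, or none. Then the weights of the consistent models are exactly the positive definite pairs in $\mathbb N(\Xi)$. Hence the weights are identifiable if and only if $\dim\mathbb N(\Xi)=1$. In that case all consistent models are equivalent.

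*Proof.* By controllability, $\mathcal O_T$ has the same image as $\operatorname{col}(QC,\dots,QCA^{T-1})$. So (11) says exactly that (4) is solvable along the trajectory. For positive definite $(Q',R')$, this means that it is a trajectory of the plant
$$\big(A,\;BR^{-1}R',\;Q'^{-1}QC,\;Q'^{-1}QDR^{-1}R'\big).\tag{12}$$

A consistent model with weights $(Q',R')$ satisfies (10), so it has the same $H_i$ as the true model. Its plant then has the transfer function of (12), which is minimal of order $n$. The two plants are thus similar, and (11) holds.

Conversely, let $(Q',R')\in\mathbb N(\Xi)$ be positive definite. All data are trajectories of (12). With the weights $(Q',R')$, this plant has the same $H_i$ as the true model. By (9), all demonstrations remain optimal.

The last two assertions follow from the openness of the positive definite cone and from (12). ∎

For $p=1$, the test needs only one demonstration with a nonzero final output.

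**Corollary 1 (Generic Nullities).** Let $m,p\le n$, and let the model and the initial states be generic.

(a) In the setting of [1], if $N-T_{\rm ini}\ge2n+\nu$, then $\dim\mathbb N(\tilde\Phi)=1+(d_p-(m+1)n)_+$.

(b) For $p$ demonstrations with $N\ge2n+\nu$ and no other data, Theorem 1 applies and $\dim\mathbb N(\Xi)=1+(d_m-pn)_+$.

*Proof.* (a) Let $(Q',R')\in\mathbb N(\tilde\Phi)$. Lemma 2(b) extends $\lambda'$ to $\mathcal S$, and $x_0^T\tilde\lambda'_0$ is a potential of $(Q',R')$. Lemma 3(b) gives (8) and $\lambda'=\alpha\lambda+Yx$, so $Yx_N=0$. Conversely, every null triple with $Yx_N=0$ gives elements of $\mathbb N(\tilde\Phi)$ by Lemma 3(a). Apply Lemma 4 with $r=1$ and $\xi=x_N$.

(b) The entries of $\mathbf y_{N-1}$ are rational in the model and the initial states. At $A=I$, $B=0$, $D=0$ its columns are the vectors $C\bar x$, so it is generically invertible.

For $(Q',R')\in\mathbb N(\Xi)$, Lemma 2(b) extends $x'$ to $\mathcal S$, and $x_0'^T\tilde\lambda_0$ is a potential of $(Q',R')$. By Lemma 3, $\mathbb N(\Xi)$ consists exactly of the pairs (8) formed with null triples of $\theta^*$. Apply Lemma 4 to $\theta^*$ with $r=0$. ∎

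## 4 IOC from a Single Demonstration

For $p\ge2$, one demonstration does not allow the recursion (10). Neither the plant nor its dual is known, and the problem is nonlinear. We show that for $m,p<n$ the two linear ambiguities of Section 3.1 are nevertheless the only generic obstructions.

### 4.1 Identifiability

**Theorem 2 (Identifiability without Offline Data).** Let Assumption 1 hold and fix any $Q,R\succ0$.

(a) Let $m,p<n$ and $N\ge2n+\nu$, and suppose that
$$d_p\le(m+1)n\qquad\text{and}\qquad d_m\le pn.\tag{13}$$
For generic $(A,B,C,D,\bar x)$, every model consistent with the single demonstration $w^o$ is equivalent to the true model.

(b) If $d_p>(m+1)n$, then for every minimal plant, horizon and initial state, the weights are not identifiable from one demonstration and any amount of offline data.

(c) If $d_m>pn$, then for every minimal plant, the weights are not identifiable from demonstrations alone, whatever their number and lengths.

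Part (a) rests on two lemmas. In each, $\mathcal G$ is a generic semialgebraic set of regular models that is closed under equivalence.

**Lemma 5.** Let $m,p<n$, $(m,p)\ne(1,1)$, $d_p\le mn$ and $d_m\le pn$. There is a set $\mathcal G$ such that the models in $\mathcal G$ with a given space $\mathcal S$ yield only finitely many subspaces $\ker\lambda\subset\mathcal S$.

**Lemma 6.** Let $m,p<n$ and $d_p>mn$. There is a set $\mathcal G$ such that any two models in $\mathcal G$ with the same $\mathcal S$ have the same $\ker x$.

These lemmas are proved in Appendices C–E.

*Proof of Theorem 2.* (b) By Lemma 4 there is a nonzero null triple with $Yx_N=0$. Scale it so that (8) with $\alpha=1$ is positive definite. By Lemma 3(a), these weights are not proportional to $(Q,R)$, and $w^o$ is optimal for them on the true plant.

(c) Choose a small nonzero null triple of $\theta^*$ in the same way. By Lemma 3(a), every demonstration solves (4) and so is a trajectory of (12). By (9), it is optimal for that plant with the weights $(Q',R')$.

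(a) Changes of input and output coordinates act transitively on the weights and preserve the assertion. It is therefore enough to prove it for generic $(\theta,\bar x)$. The case $m=p=1$ follows from Theorem 1 and Corollary 1(b). In every other case Lemma 5 or Lemma 6 supplies $\mathcal G$.

*Step 1: competitors in $\mathcal G$.* Let $\theta'\in\mathcal G$ produce $w^o$ with a cyclic extension. By Lemma 2(a), it has the same $\mathcal S$ and $\hat w$ as $\theta$. Write $x',\lambda',L'$ for its state map, costate map and potential. Then
$$\sigma^N\hat w\in\ker\lambda\cap\ker\lambda'.$$

Suppose $d_p\le mn$. By Lemma 5, $\ker\lambda'$ belongs to a finite list that depends only on $\theta$. Each member other than $\ker\lambda$ meets $\ker\lambda$ in a proper subspace. For generic $\bar x$, the point $\sigma^N\hat w$ avoids these subspaces, so $\ker\lambda'=\ker\lambda$. Now Lemma 3(b) applies to $L'$. By Lemma 4, $\theta^*$ has no nonzero null triple.

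Suppose instead $d_p>mn$. Lemma 6 gives $\ker x'=\ker x$, so $L'=\alpha L+x_0^TY\tilde x_0$ by Lemma 3(b). Taking $\tilde w=\sigma^N\hat w$ gives $Yx_N=0$. By Lemma 4 with $r=1$, the triple is zero.

In both cases $L'=\alpha L$ and $(Q',R')=\alpha(Q,R)$, so $\alpha>0$. The left kernels of $L$ and $L'$ agree, whence $x'=Sx$ with $S$ invertible. Since $(x_0,u_0)$ is onto, $S$ is a similarity between the plants. It also maps one initial state to the other.

*Step 2: arbitrary competitors.* Let $\mathcal P$ be the set of pairs $(\theta,\bar x)$ with $(A,C)$ observable, and let $\mathcal F(\theta,\bar x)=w^o$.

Every model's demonstration lies in $\mathcal F(\mathcal P)$. To see this, remove the unobservable part of the plant. Then restore the order with decoupled modes that have new distinct eigenvalues, zero rows of $B$, nonzero columns of $C$ and zero initial values.

Similarities and scalings act freely on $\mathcal P$, with orbits of dimension $g=n^2+1$. The map $\mathcal F$ is constant on orbits. Step 1 gives an invariant generic set $\mathcal P_0\subset\mathcal P$ on which the fibers of $\mathcal F$ are single orbits. Now
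$$\dim\mathcal F(\mathcal P\setminus\mathcal P_0)\le\dim(\mathcal P\setminus\mathcal P_0)-g<\dim\mathcal P-g.$$
The preimage of this set in $\mathcal P_0$ therefore has dimension less than $\dim\mathcal P$.

Outside that preimage, every observable competitor lies in $\mathcal P_0$ and is equivalent to $\theta$. An unobservable competitor cannot exist, since the construction above would turn it into an uncontrollable one in $\mathcal P$, which is not in $\mathcal P_0$. ∎

### 4.2 Discussion

**Comparison with [1].** Take $m,p<n$, generic data and the horizons of Corollary 1(a). The first inequality in (13) is then exactly the hypothesis $\dim\mathbb N(\tilde\Phi)=1$. When it holds, the offline trajectory can be discarded if and only if $d_m\le pn$. That inequality is automatic for $m\le2p$. Both inequalities hold for every square plant with $m=p<n$.

**Protection of the objective.** Corollary 1 of [1] hides the weights by keeping the horizon short. Theorem 2(b) and (c) give dimension conditions that hide them at every horizon.

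**The restriction $m,p<n$.** It cannot be relaxed to $m,p\le n$ in Theorem 2(a). Let $m=p=n\ge2$, so that (13) holds. The pairs $(\theta,\bar x)$ modulo equivalence have dimension $4n^2+2n-1$. For regular models the shift preserves $\Omega$, so its characteristic polynomial is palindromic and has $n$ free coefficients. These coefficients and the first $2n$ samples determine $w^o$. The demonstrations thus fill a set of dimension at most $4n^2+n$, and generic uniqueness of the model fails.

**What is not proved.** We do not classify single-demonstration identifiability when $\max(m,p)\ge n$, and we do not claim that $2n+\nu$ is the shortest horizon. Structured plants may lie in the exceptional set. For $p\ge2$, Theorem 2(a) gives uniqueness but no efficient algorithm.

## 5 Examples

**A scalar computation.** Let $A=B=C=Q=R=1$, $D=0$, $N=3$ and $\bar x=5$. The demonstration is $u=(-3,-1,0)$, $y=(5,2,1)$. From these six numbers, (10) gives $H_0=0$ and $H_1=H_2=1$. Equation (11) requires $(5Q',\,2Q'+3R',\,Q'+4R')$ to be a multiple of $(1,1,1)$. Hence $Q'=R'$.

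**Generic plants of order ten.**

- For $(m,p)=(3,3)$, one demonstration of 24 samples identifies the plant and the weights. At that horizon, the excitation condition of [1] asks for at least 105 further samples.
- For $(m,p)=(1,6)$, we have $d_p=21>20$. One demonstration never suffices, even with a known plant. Six demonstrations of length 30 suffice without offline data.
- For $(m,p)=(5,1)$, we have $d_m=15>10$. Demonstrations alone never suffice. One long demonstration with exciting offline data does.

## 6 Conclusion

For generic plants of known order with fewer inputs and fewer outputs than states, two inequalities decide whether one sufficiently long, noise-free demonstration identifies the LQ weights. The first is already needed when the plant is known. The second is the exact cost of having no offline data. With $p$ suitable demonstrations, a linear test decides identifiability for every minimal plant. Noisy data and efficient recovery from one multi-output demonstration are not treated here.

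## Appendix A. Proof of Lemma 1

The statements about indices and ranks are standard. Equations (1) and (2) give
$$u_k=-(R+D^TQD)^{-1}(B^T\lambda_{k+1}+D^TQCx_k).$$
Put $\bar A=A-B(R+D^TQD)^{-1}D^TQC$. Then $x_{k+1}-\bar Ax_k$ is linear in $\lambda_{k+1}$, and $\lambda_k-\bar A^T\lambda_{k+1}$ is linear in $x_k$. When $\bar A$ is invertible, the equations define an invertible map
$$M:(x_k,\lambda_k)\mapsto(x_{k+1},\lambda_{k+1}),$$
rational in $\theta$. Together with minimality and $\operatorname{rank}B=m$, this proves (a).

Parts (b) and (c) are rank conditions on $M$, so one example suffices, minimal or not. Take $C=0$, $D=0$, $Q=I$, $R=I$ and $A=\operatorname{diag}(a_i)$ with distinct $a_i\in(0,1)$. Let $P-APA=BB^T$ and $z=x+P\lambda$. In the coordinates $(z,\lambda)$ we have $M=\operatorname{diag}(A,A^{-1})$.

The invariant skew forms are therefore
$$\Omega_\tau=z^T\tau\tilde\lambda-\lambda^T\tau\tilde z,\quad\tau\text{ diagonal},\qquad\text{and}\qquad\Omega_\tau|_{\ker x}=\lambda^T(P\tau-\tau P)\tilde\lambda.\tag{14}$$
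Choose $B$ with positive entries, so that $P$ has positive entries. Then $P\tau=\tau P$ forces $\tau=\alpha I$, which proves (c). The vector $x=0$, $\lambda=\mathbf 1$ has no zero coordinate in $(z,\lambda)$. It is therefore cyclic, which proves (b). ∎

## Appendix B. Proof of Lemma 4

In (7), $\rho$ is determined by $(\kappa,Y)$. There remain $d_p+d_n$ unknowns and $d_n+(m+r)n$ equations. This gives the lower bound.

For the upper bound, use the birational change of parameters
$$A=(I+F)(I-F)^{-1},\quad B_1=(I-F)B,\quad C_1=C(I-F),\quad D_1=D-\tfrac12C_1B.$$
The equations become
$$-2(F^TY+YF)=C_1^T\kappa C_1,\qquad YB_1+C_1^T\kappa D_1=0,\qquad Y\xi=0\ \text{ if }r=1.\tag{15}$$
For generic $F$, $\kappa=0$ implies $Y=0$. Fix $C_1$ of rank $p$. We bound the dimension of the set of tuples $(\kappa,Y,F,B_1,D_1,\xi)$ that satisfy (15) with $\kappa\ne0$.

Stratify this set by
$$s=\operatorname{rank}\kappa,\qquad k=\dim(\ker Y\cap\ker\kappa C_1),\qquad l=\dim\ker Y=k+j.$$
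The form $C_1^T\kappa C_1$ has radical $\ker\kappa C_1$, of dimension $n-s$. By (15) it vanishes on $\ker Y\times\ker Y$. So $\ker Y$ projects to a $j$-dimensional isotropic subspace of a nondegenerate space of dimension $s$. Hence $2j\le s$ and $0\le k\le n-s$.

Choose the entries of the tuple in the following order.

1. The matrix $\kappa$ has $sp-s(s-1)/2$ parameters.
2. The space $\ker Y$ is given by its intersection with the radical, its isotropic image and a lift of that image. The number of parameters is
$$k(n-s-k)+[j(s-j)-d_j]+j(n-s-k)=l(n-l)-k(s-j)-d_j.$$
3. Given its kernel, $Y$ has $d_{n-l}$ parameters.
4. The map $F\mapsto F^TY+YF$ is onto the symmetric forms that vanish on $\ker Y\times\ker Y$. So $F$ satisfies $l(n-l)+d_{n-l}$ independent affine conditions.
5. The matrix $[\,Y\ \ C_1^T\kappa\,]$ has rank $n-k$. So $(B_1,D_1)$ satisfies $m(n-k)$ independent conditions. Also, $\xi$ satisfies $r(n-k-j)$ conditions.

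Now use $s-j\ge s/2$ and $rj\le d_j$. The dimension of the stratum exceeds that of the space of all $(F,B_1,D_1,\xi)$ by at most
$$f(k)=sp-\tfrac12s(s-1)-\tfrac12ks-(m+r)(n-k).$$
This function is affine in $k$, and $f(0)\le\delta$. At the other endpoint, $f(n-s)=-sq/2$, where $q=2(m+r)+n-2p-1$. Since
$$2\delta=(n-p)(n-p-1)-qn\ge-qn,$$
we get $f(n-s)\le s\delta/n\le\delta_+$.

Thus, for generic parameters, the nonzero solutions form a set of dimension at most $\delta_+$. The solutions form a linear space, so that space has dimension at most $\delta_+$. ∎

## Appendix C. An Auxiliary Linear System

Lemmas 5 and 6 reduce to the following system. Its data are distinct numbers $a_1,\dots,a_n\in(0,1)$, the rows $b_i^T$ of $B$, the columns $c_i$ of $C$, and $D$. Put
$$h_{ik}=\frac{a_i}{1-a_ia_k}.$$
For fixed $k$, these numbers are distinct. The unknowns are $\rho\in\mathbb S^m$, $\kappa\in\mathbb S^p$, $\tau_1,\dots,\tau_n\in\mathbb R$ and $\Gamma_1,\Gamma_2\in\mathbb R^{p\times m}$. The equations, for $i=1,\dots,n$, are
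$$\sum_kh_{ik}\,c_kb_k^T(\rho-\tau_kI)b_i=\Gamma_1b_i,\tag{16}$$
$$\sum_kh_{ik}\,b_kc_k^T(\kappa-\tau_kI)c_i=\Gamma_2^Tc_i,\tag{17}$$
$$\Gamma_1-\Gamma_2=\kappa D-D\rho.\tag{18}$$
The *trivial* solutions are $\rho=\alpha I$, $\kappa=\alpha I$, $\tau_k=\alpha$, $\Gamma_1=\Gamma_2=0$.

**Lemma 7.** The following hold for generic data.

(a) If $p\ge2m$ and $n\ge2m+1$, then (16) has only trivial solutions $(\rho,\tau,\Gamma_1)$.

(b) Under the hypotheses of Lemma 5, (16)–(18) have only trivial solutions.

*Proof.* By semicontinuity, one example suffices for each triple $(n,m,p)$. We may also rescale equations and pass to a limit of the data, provided the limiting system has only trivial solutions. In each example the $b_i$ and $c_i$ span their spaces, so $\Gamma_1$ and $\Gamma_2$ vanish once the other unknowns are trivial.

*Step 1: either conclusion passes from $n$ to $n+1$.* Add an index $0$ with data $a_0$, $b_0/h_{00}$ and $c_0$, where $b_0,c_0\ne0$. Multiply equation $i=0$ of (16) by $h_{00}$, and discard equation $i=0$ of (17).

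Let $a_0\to1$. Then $h_{00}\to\infty$, while $h_{i0}$ and $h_{0i}$ converge for $i\ge1$. The equations with $i\ge1$ tend to the old system, so the old unknowns are trivial. The new equation then reads $(\alpha-\tau_0)\|b_0\|^2c_0=0$.

*Step 2: proof of (a).* For $m=1$, take $n=2$, $b_1=b_2=1$ and independent $c_1,c_2$. Subtracting the two equations (16) gives $\tau_1=\tau_2=\rho$.

For $m\ge2$, take $2m+1$ indices $1,\dots,m,1',\dots,m',*$. Put $b_j=b_{j'}=e_j$ and $b_*=\mathbf 1$. Fix $j$, and set $v_k=(h_{jk}-h_{j'k})c_k$. Subtracting equation $j'$ from equation $j$ gives
$$\sum_{l\ne j}\rho_{lj}(v_l+v_{l'})+(\rho_{jj}-\tau_j)v_j+(\rho_{jj}-\tau_{j'})v_{j'}+\Big(\sum_l\rho_{lj}-\tau_*\Big)v_*=0.$$
Since $p\ge2m\ge m+2$, the $m+2$ vectors in this sum are independent for generic $C$. Hence $\rho$ is diagonal and $\rho_{jj}=\tau_j=\tau_{j'}=\tau_*$ for every $j$. Step 1 completes the proof of (a).

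*Step 3: the conclusion of (b) for $(n,m,p)=(3,2,2)$.* Take $D=t\operatorname{diag}(1,2)$, divide (18) by $t$ and let $t\to\infty$. The limit forces $\kappa=\rho=\operatorname{diag}(\rho_1,\rho_2)$.

Take $(b_1,b_2,b_3)=(e_1,e_1,e_2)$ and $(c_1,c_2,c_3)=(e_1,e_2,e_2)$. The difference of equations 1 and 2 in (16) gives $\tau_1=\tau_2=\rho_1$. The difference of equations 2 and 3 in (17) gives $\tau_2=\tau_3=\rho_2$.

*Step 4: if $m,p<n$, the conclusion of (b) passes from $(n,m,p)$ to $(n+1,m+1,p+1)$.* Start from generic data and pick a new $a_0$. Choose $\beta\in\mathbb R^m$ and $\eta\in\mathbb R^n$ with
$$(h_{i0}\,\beta^Tb_i)_{i=1}^n\notin\operatorname{im}B,\qquad\big((h_{i0}-h_{00})\eta_i\big)_{i=1}^n\notin\operatorname{im}C^T.\tag{19}$$
The second choice is possible because $p<n$. If the first were impossible, $\operatorname{im}B$ would be invariant under a diagonal matrix with distinct entries. It would then be a proper coordinate subspace, and some $b_i$ would vanish. Generic data exclude this.

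Define the enlarged data by
$$\hat b_0=(1,\beta),\quad\hat c_0=(1,0),\quad\hat b_i=(0,b_i),\quad\hat c_i=(\varepsilon\eta_i,c_i),\quad\hat D=\operatorname{diag}(t,D).$$
Divide the entries in the first row and column of (18) by $t$, and let $t\to\infty$. This gives $\hat\rho=\operatorname{diag}(\rho_0,\rho)$ and $\hat\kappa=\operatorname{diag}(\rho_0,\kappa)$. The lower right blocks satisfy the old equation (18).

The first component of (17) now says that $h_{i0}(\rho_0-\tau_0)e_1^T\hat c_i$ is a linear function of $\hat c_i$, the same function for $i=0,\dots,n$. For $\varepsilon\ne0$, the case $i=0$ and (19) force $\rho_0=\tau_0$. Append this equation to the system and let $\varepsilon\to0$.

For $i\ge1$, the last $p$ components of (16) and the last $m$ components of (17) become the old equations. Hence $\rho=\alpha I$, $\kappa=\alpha I$ and $\tau_i=\alpha$ for $i\ge1$. The first component of (16) then gives
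$$(\alpha-\tau_0)\,(h_{i0}\beta^Tb_i)_{i=1}^n\in\operatorname{im}B.$$
By (19), $\rho_0=\tau_0=\alpha$. A small $\varepsilon\ne0$, followed by a large $t$, gives the required example.

*Step 5: proof of (b).* The system is symmetric under exchanging inputs and outputs, so assume $m\le p$. We use induction on $m$.

If $p\ge2m$, then $n\ge2m+1$ and (a) applies. After subtracting a trivial solution, we have $\rho=0$, $\tau=0$, $\Gamma_1=0$ and $\Gamma_2=-\kappa D$. Put $A=\operatorname{diag}(a_i)$ and let $Y-A^TYA=C^T\kappa C$. Then (17) reads $A^TYB+C^T\kappa D=0$, so $(\kappa,Y)$ belongs to a null triple. Plants similar to such diagonal ones form an open set. Since $d_p\le mn$, Lemma 4 gives $\kappa=0$ for generic data.

If $m=p=2$, use Steps 3 and 1.

Otherwise $2\le m\le p<2m$ and $(m-1,p-1)\ne(1,1)$. Moreover,
$$d_{m-1}\le d_{p-1}\le(m-1)p\le(m-1)(n-1).$$
So $(n-1,m-1,p-1)$ satisfies the hypotheses, and Step 4 completes the induction. ∎

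## Appendix D. Proof of Lemma 5

We first show that a generic model has the following property.

$(*)$ Every potential $K$ of a symmetric pair $(\kappa,\rho)$ with $K(\ker x,\ker\lambda)=0$ is a multiple of $L$.

In the coordinates $(x,\mu)=(x_0,\lambda_1)$, identity (5) is a linear system in $(K,\kappa,\rho)$ with coefficients rational in $\theta$. So one example suffices.

Take generic data as in Lemma 7(b), with $A=\operatorname{diag}(a_i)$, and consider the model $(A,\varepsilon B,\varepsilon C,\varepsilon^2D,I,I)$. Solving (1) and (2) gives
$$u_0=-\varepsilon B^T\mu-\varepsilon^3D^TCx+O(\varepsilon^5),\qquad y_0=\varepsilon Cx-\varepsilon^3DB^T\mu+O(\varepsilon^5),$$
$$x_1=(A+O(\varepsilon^4))x-(\varepsilon^2BB^T+O(\varepsilon^6))\mu,$$
$$\lambda_0=(A+O(\varepsilon^4))\mu+(\varepsilon^2C^TC+O(\varepsilon^6))x.$$
For $\varepsilon\ne0$, every form that vanishes on $\ker x\times\ker\lambda$ can be written uniquely as
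$$K=\varepsilon^2x_0^TY\tilde x_0+x_0^T(\tau+\varepsilon^4Z)\tilde\lambda_0+\varepsilon^2\lambda_0^TX\tilde\lambda_0.$$
Here $X,Y$ are arbitrary $n\times n$ matrices, $\tau$ is diagonal and $Z$ has zero diagonal.

Divide the $(x,\tilde x)$ and $(\mu,\tilde\mu)$ blocks of (5) by $\varepsilon^2$, and the two mixed blocks by $\varepsilon^4$. As $\varepsilon\to0$, the $(x,\tilde x)$, $(\mu,\tilde\mu)$ and $(\mu,\tilde x)$ blocks tend to
$$Y-AYA=C^T\kappa C-\tau C^TC,\qquad AXA-X=B\rho B^T-BB^T\tau,\tag{20}$$
$$AXC^TC+BB^TYA=B(\rho D^T-D^T\kappa)C.\tag{21}$$
The $(x,\tilde\mu)$ block also converges, because $\tau A=A\tau$. Its limit expresses $ZA-AZ$ as a linear function of the other unknowns. The solution $K=L$, given by $X=Y=Z=0$ and identity matrices $\tau,\kappa,\rho$, satisfies the system for every $\varepsilon$ and hence in the limit.

Since $B$ has full column rank and $C$ has full row rank, (21) implies
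$$-AXC^T=B\Gamma_1^T,\qquad B^TYA=\Gamma_2^TC,$$
for some $\Gamma_1,\Gamma_2$ satisfying (18). From (20),
$$X_{ik}=-\frac{b_i^T(\rho-\tau_kI)b_k}{1-a_ia_k},\qquad Y_{ki}=\frac{c_k^T(\kappa-\tau_kI)c_i}{1-a_ia_k}.$$
Substituting these entries gives (16) and (17).

By Lemma 7(b), after subtracting a multiple of $L$ we have $\tau=0$, $\kappa=0$ and $\rho=0$. Then $X=Y=0$ and $ZA=AZ$, so $Z=0$. Semicontinuity proves $(*)$.

Let $\mathcal G$ consist of the regular models with property $(*)$. Take a smooth curve in $\mathcal G$ along which $\mathcal S$ is constant. The forms $L^t(w,\tilde w)=x^t(w)^T\lambda^t(\tilde w)$ on $\mathcal S$ depend smoothly on the curve parameter $t$. Differentiating (5) shows that $\dot L^t$ is a potential of $(\dot Q,\dot R)$. By the product rule, it vanishes on $\ker x^t\times\ker\lambda^t$.

By $(*)$, $\dot L^t$ is a multiple of $L^t$ for every $t$. Hence the right kernel $\ker\lambda^t$ of $L^t$ is constant. The models in $\mathcal G$ with a given $\mathcal S$ form a semialgebraic set, which is a finite union of connected manifolds. This proves the lemma. ∎

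## Appendix E. Proof of Lemma 6

Here $d_p>mn\ge m(p+1)$, so $p-1\ge2m$ and $n>2m+1$. A superscript $\circ$ denotes deletion of the last output. Generically $(A,C^\circ)$ is observable. The projection $\mathcal S\to\mathcal S^\circ$ is then an isomorphism, and we regard $x$ and $\lambda$ as maps on $\mathcal S^\circ$.

*Step 1: a linear condition.* Let $X\in\mathbb R^{n\times n}$, and let $\Omega'$ be an invariant skew form. We claim that, for a generic model, the equations
$$(X-AXA^T)\ker B^T=0,\qquad C^\circ XA^T\ker B^T=0,\qquad\Omega'|_{\ker x}=\lambda^T(X^T-X)\tilde\lambda\tag{22}$$
imply that $X=0$ and that $\Omega'$ is a multiple of $\Omega$.

Take the model $(\operatorname{diag}(a_i),B,\varepsilon C,0,I,I)$. Divide the middle equation by $\varepsilon$ and let $\varepsilon\to0$. In the limit, $\Omega'=\Omega_\tau$ by (14), and the last equation says that $\tau P-X$ is symmetric.

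The matrix
$$(\tau P-X)-A(\tau P-X)A=\tau BB^T-(X-AXA)$$
is therefore symmetric, and it annihilates $\ker B^T$. So it equals $B\rho B^T$ for some $\rho\in\mathbb S^m$. Hence
$$X_{ki}=-\frac{b_k^T(\rho-\tau_kI)b_i}{1-a_ia_k}.$$
The middle equation of (22) is now (16) for $C^\circ$. Lemma 7(a), with $p-1$ outputs, gives $\rho=\alpha I$ and $\tau=\alpha I$, so $X=0$. The claim follows by semicontinuity.

Let $\mathcal G_0$ be the generic set of regular models for which this claim holds, $(A,C^\circ)$ is observable, $\operatorname{rank}[B\ \ AB]=2m$, and the null triples have dimension $d_p-mn$.

*Step 2: the models in $\mathcal G_0$ with a given $\mathcal S^\circ$ yield finitely many subspaces $\ker x$.* Take a smooth curve of such models. On $\ker x$, write $\dot x=X\lambda$.

For $\mu\in\ker B^T$, the trajectory with $x_0=0$ and $\lambda_1=\mu$ has $u_0=0$, $x_1=0$ and $\lambda_0=A^T\mu$. Differentiate the identities $x_1=Ax_0+Bu_0$ and $y_0^\circ=C^\circ x_0+D^\circ u_0$ at this fixed element of $\mathcal S^\circ$. This gives the first two equations of (22). The third holds with $\Omega'=\dot\Omega$.

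Thus $X=0$ all along the curve, and $\ker x$ is constant. Finiteness follows as in Appendix D.

*Step 3: varying the last output.* Let $\mathcal E$ be the set of $\theta\in\mathcal G_0$ for which some $\theta'\in\mathcal G_0$ has the same $\mathcal S$ but $\ker x'\ne\ker x$. This set is semialgebraic and closed under equivalence. It suffices to show that it has no interior point, for then $\mathcal G=\mathcal G_0\setminus\mathcal E$ proves the lemma.

Suppose $\theta$ is an interior point. Send $(\kappa,\rho,Y)$ to the difference of the two sides of (6), a quadratic form in $(x,u)$. This linear map has nullity $d_p-mn$. Its rank is thus $d_n+d_m+mn=d_{n+m}$, so it is onto.

Replace the last row of $C$ by a nearby row $c$, and call the new output $y_c$. By surjectivity, there are $(Q_c,R_c,Y_c)$ close to $(Q,R,0)$ such that, for all $x$ and $u$,
$$y_c^TQ_cy_c+u^TR_cu=y^TQy+u^TRu+x^TY_cx-(Ax+Bu)^TY_c(Ax+Bu).$$
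Differentiating in $x$ and $u$ shows that $\lambda+Y_cx$ is a costate for the new model $\theta_c$. So $\theta_c$ has the same $\mathcal S^\circ$ and the same map $x$ as $\theta$.

Since $\theta_c\in\mathcal E$, it has a competitor with $\ker x'\ne\ker x$. The competitor reproduces the last output. Hence the functional $cx_0$ on $\mathcal S^\circ$ lies in the span of the components of $x'_0$ and $u_0$.

By Step 2 only finitely many such spans occur, while $c$ ranges over an open set. One of them therefore contains every component of $x_0$. By dimension,
$$V:=\operatorname{span}(x_0,u_0)=\operatorname{span}(x'_0,u_0).$$

The functionals $(x_0,u_0,u_1)$ are independent. Indeed, if they all vanish on a trajectory, then $x_2=0$ and $[B\ \ AB]^T\lambda_2=0$. Their common kernel thus has dimension at most $n-2m$.

Consequently, a functional $\varphi=a^Tx_0+b^Tu_0\in V$ satisfies $\varphi\circ\sigma\in V$ only if $b=0$. Every component of $x'_0$ satisfies this condition, by the state equation of the competitor. So the components of $x'_0$ lie in the span of those of $x_0$. This gives $\ker x'=\ker x$, a contradiction. ∎
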